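# Can Any Training Procedure Make Representations Reproducible? A Width Threshold for Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax models that are close in Kullback–Leibler divergence can have dissimilar representations. A training procedure is free to prefer some well-fitting models over others, so a suitable inductive bias might still make independent runs agree. We show that whether this is possible depends on the representation dimension, or width. Let the data come from an identifiable teacher with $k$ labels and width $M$, and let a learner return models of width $W\ge M$. If $W\lesssim\sqrt{kM}$, then every learner has a teacher on which it is inaccurate, or on which regressing one run's embeddings on another's leaves mean squared error $\Omega(M/W)$. For $M\gtrsim\log k$ and logits bounded by $B\gtrsim\log k$, this persists up to $e^{\Omega(B)}$ samples. Ensembling attains the rate $M/W$ up to a factor $O(B^2)$. At width $O(B\sqrt{kM\log k})$ the error floor disappears: any accurate learner of width $M$ can be converted into one whose runs agree to any precision, at polynomial cost in data.

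## 1 Introduction

Identifiability theory offers an explanation for why retrained networks resemble each other. Two sufficiently diverse softmax models with the same output distribution have linearly related representations [3, 4]. Nielsen et al. [1] showed that this explanation is fragile. By permuting label clusters and making predictions confident, they obtained models that are arbitrarily close in Kullback–Leibler (KL) divergence and far from linearly related. Stronger distributional distances do control representations [1, 2], but they depend on probabilities too small to be seen in a sample.

These results concern which pairs of models *exist*. They leave open which pairs a training procedure *produces*. A regularizer, an architecture or a tie-breaking rule could select the same solution every time, and the experiments in [1] suggest that inductive bias can help. We therefore ask: **can any learning procedure fit the data and also return similar representations in independent runs?**

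For teachers with $k$ labels and width $M$, the answer changes near the geometric mean $\sqrt{kM}$.

The **contributions** are as follows:

- We prove that below width $\sqrt{kM}/80$, every learner that is accurate on all teachers has worst-case disagreement $\Omega(M/W)$ between runs (Section 3). This strengthens the counterexample of [1] from one constructed pair of models to the outputs of an arbitrary algorithm, which may be much wider than the teacher.
- We compress an ensemble of any size to width $O(B\sqrt{kM\log k})$ while keeping it accurate and reproducible (Section 4.1).
- We deduce that the sample size needed for disagreement $\eta$ drops from exponential in $B$ to polynomial at width $\min\{M/\eta,\sqrt{kM}\}$, up to factors polynomial in $B$ and $\log k$ (Section 4.2).

## 2 Model Class and Reproducibility

**Model class.** Let $\mathcal X$ be a finite input space with a fully supported distribution known to the learner. Let $\mathcal Y$ contain $k\ge2$ labels. A model of *width* $W$ is a pair $h=(f,g)$ with embedding $f:\mathcal X\to\mathbb R^W$ and unembedding $g:\mathcal Y\to\mathbb R^W$. Its logits and distribution are
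$$L_h(x)=\big(f(x)^\top g(y)\big)_{y\in\mathcal Y},\qquad p_h(\cdot\mid x)=\operatorname{softmax}L_h(x).$$
We center the unembeddings, which does not change $p_h$. Every table of centered logits with rank at most $W$ comes from a model of width $W$. As in [1], accuracy is measured by
$$d_{\rm KL}(p,p')=\mathbb E_x\,\mathrm{KL}\big(p(\cdot\mid x)\,\|\,p'(\cdot\mid x)\big).$$

**Identifiability.** A model is *diverse* if the differences of its embeddings span its representation space, and so do the differences of its unembeddings. A diverse model is determined by its distribution up to $(f,g)\mapsto(Af,A^{-\top}g)$ [1, 3, 4].

**Representational dissimilarity.** Write $|\cdot|$ for the Euclidean norm. For $\xi:\mathcal X\to\mathbb R^k$, put $\|\xi\|^2=\frac1k\mathbb E_x|\xi(x)|^2$.

**Definition 2.1.** For models $h=(f,g)$ and $h'=(f',g')$ of width $W$, let
$$
\begin{aligned}
d_{\rm lin}(h,h')&=\min_{A\in\mathbb R^{k\times W},\,u\in\mathbb R^k}\|L_h-Af'-u\|,\\
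d_{\rm orth}(h,h')&=\min_{O\in O(k)}\|L_h-OL_{h'}\|,\\
d_{\rm logit}(h,h')&=\|L_h-L_{h'}\|.
\end{aligned}
$$

All three are invariant under the linear ambiguity above, and $d_{\rm lin}\le d_{\rm orth}\le d_{\rm logit}$. To interpret them, use that ambiguity to give the unembeddings identity covariance, as in [6]. Then $d_{\rm lin}$ is the residual of the best affine regression of $f$ on $f'$, and $d_{\rm orth}$ is the Procrustes distance [7] between $f$ and $f'$. The third quantity is the logit distance of [2], divided by $\sqrt k$.

**Learners.** A *learner* of width $W$ and sample size $n$ is any randomized map from $(\mathcal X\times\mathcal Y)^n$ to models of width $W$. Its computation and the norms of its outputs are unrestricted. Two *independent runs* use independent i.i.d. samples and independent internal randomness. A *teacher* is a model whose distribution generates the labels.

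## 3 Narrow Learners Cannot Be Both Accurate and Reproducible

**Theorem 3.1.** *Let $2\le M\le W\le\sqrt{kM}/80$. There is a uniformly distributed input space of size at most $kM$, depending only on $k$ and $M$, with the following property. For every learner of width $W$ and any sample size $n\ge1$, there is a diverse teacher $h^*$ of width $M$ on which two independent runs $h,h'$ satisfy:*

*(i) If $\mathbb E\,d_{\rm KL}(p_{h^*},p_h)\le\frac1{100}$, then*
$$\mathbb E\,d_{\rm lin}^2(h,h')\ge\frac{M}{500\,W}.$$

*(ii) With probability at least $1-801\,W/\sqrt{kM}$, one of the runs has KL error above $\frac1{100}$, or*
$$d_{\rm orth}^2(h,h')\ge\frac{M}{1200\,W}.$$

*If $M\ge16\log k$, the logits of $h^*$ are at most $1+2\log(2nk^2)$ in absolute value.*

*Proof sketch* (full proof in Appendix A). Split the labels into about $\sqrt{k/M}$ groups. Each input puts almost all its probability on one group. Inside that group, the logit of input $s$ and label $t$ is a constant plus $v_j(s)v_j(t)$, where $v_j$ is one of about $M$ features belonging to the group. This gives $R\asymp\sqrt{kM}$ features in total. The teacher fits them into $M$ dimensions by reusing directions across groups.

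An accurate model must give most features a direction. When $W\ll R$, these directions must overlap. Replacing $v_j$ by $-v_j$ leaves all within-group logits unchanged, so it is essentially invisible in the data. The learner's *mean* overlap between features $j$ and $l$ is therefore odd in each of $v_j$ and $v_l$. It is also continuous in the teacher, however discontinuous the learner may be.

There are about $R^2$ overlaps, and each of the $R$ features has about $R$ free parameters. A Borsuk–Ulam theorem then gives a teacher at which all mean overlaps vanish. For that teacher, the overlaps that each run is forced to have consist entirely of run-to-run noise. ∎

For $W=M$, the setting of [1], the disagreement is bounded below by an absolute constant. Part (ii) shows that when $W\ll\sqrt{kM}$, failure is typical rather than a rare event. The theorem also covers deterministic learners, so fixing the seed does not remove the obstruction.

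## 4 When Width Makes Representations Reproducible

### 4.1 Compressing an Ensemble

Averaging the logits of $T$ runs divides their variance by $T$ and multiplies the width by $T$. Theorem 3.1 shows that this exchange rate is essentially optimal at small widths. The next result shows that the width can stop growing near $\sqrt{kM}$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $B\ge1$, and let a learner of width $M$ and sample size $n_0$ always return a model with $\|L_h\|\le B$. For every $T\ge1$ and $\epsilon\in(0,1]$, the following learners of sample size $Tn_0$ exist. Their guarantees hold for every conditional label distribution $p$, where $\epsilon_0$ is the original learner's expected KL error on $p$.*

*(i) A learner of width $W=TM$ with*
$$\mathbb E\,d_{\rm KL}(p,p_h)\le\epsilon_0,\qquad \mathbb E\,d^2_{\rm logit}(h,h')\le 2B^2M/W.$$

*(ii) For any $W\ge CB\sqrt{kM\log k/\epsilon}$, a learner of width $W$ with*
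$$\mathbb E\,d_{\rm KL}(p,p_h)\le2\epsilon_0+\epsilon,\qquad 
\mathbb E\,d^2_{\rm logit}(h,h')\le\frac{4B^2}{T}+16\epsilon\sqrt{\frac{W}{MT}}.$$

Part (i) is classical variance reduction [18]. In part (ii), the width is independent of $T$.

*Proof sketch* (full proof in Appendix B). The averaged logits may have full rank, but their nuclear norm is at most $B\sqrt M$. Soft-thresholding their singular values [19] keeps at most $r$ directions and leaves a residual of mean squared Euclidean length at most $kMB^2/r$.

Discarding the residual could ruin the predictions, since it may be concentrated on the likely labels. We instead approximate it coordinatewise from a fixed $r$-dimensional Kashin subspace. The mean squared sup-norm error is $O(kMB^2\log k/r^2)$, which gives the stated width. Both steps have an explicit modulus of continuity, so the compressed ensemble concentrates as $T$ grows. ∎

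### 4.2 Trading Width for Data

Let $16\log k\le M\le k/6400$, and use the input space of Theorem 3.1. Let $\Theta_{M,B}$ be the teachers of width $M$ with logits in $[-B,B]$, where $B\ge1$. Fix any one of the three dissimilarities $d$.

For $W\ge M$ and $\eta\in(0,1)$, let $n^*(W,\eta)$ be the least sample size at which some learner of width $W$ has $\mathbb E\,d_{\rm KL}\le\frac1{100}$ and $\mathbb E\,d^2(h,h')\le\eta$ on every teacher in $\Theta_{M,B}$.

**Corollary 4.2.** *There is an absolute constant $C$ such that:*

*(i) If $W<\min\{M/(500\eta),\ \sqrt{kM}/80\}$, then*
$$\frac{e^{(B-1)/2}}{2k^2}\le n^*(W,\eta)\le e^{4B}\operatorname{poly}(k,B,1/\eta).$$

*(ii) If $W\ge C\min\{B^2M/\eta,\ B\sqrt{kM\log k}\}$, then $n^*(W,\eta)\le\operatorname{poly}(k,B,1/\eta)$.*

The proof is in Appendix C. For example, take $B=\log^2k$ and $\eta=1/k$. Up to logarithmic factors, width $\sqrt{kM}$ then separates superpolynomial from polynomial sample complexity. Accuracy alone needs only width $M$ and polynomially many samples.

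## 5 Discussion

**Limitations.** The hard teacher depends on the learner, so Theorem 3.1 is a minimax statement and does not describe typical datasets. It does not cover runs that share a random seed drawn after the teacher is fixed, as in [12]. The constants are not optimized, and they require a larger ratio $k/M$ than current language models have. The upper and lower bounds differ by powers of $B$ and $\log k$. For unbounded logits we prove only the lower bound.

**Alternative similarity measures.** Our dissimilarities weight each feature by its effect on the logits. Some weighting is necessary for wide learners: appending fixed features that barely affect the logits raises the mean canonical correlation to at least $1-M/W$. We make no claim about that score.

The lower bound does transfer to the log-likelihood variance distance $d_{\rm LLV}$ of [1, Definition 4.4]. Suppose both models have logits in $[-B,B]$. For every label $y$ but one, that definition and the triangle inequality show that the log-odds of $y$ against the pivot can be regressed on $f'$ with root mean square error at most $4B\,d_{\rm LLV}$. The remaining log-odds is bounded by $2B$. Centering over labels is a contraction, so
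$$d_{\rm lin}^2\le16B^2d_{\rm LLV}^2+4B^2/k.$$

**Identifiability and robustness.** The closest results are the counterexamples of [1] and the bounds of [2]. The latter show that KL divergence controls logit distance with a constant inversely proportional to the smallest probability, up to logarithms, and that this is tight for pairs of models. Corollary 4.2 shows that no narrow learner escapes the resulting exponential dependence on $B$, while a wide learner does. Nelson et al. [5] study consistency across runs under the name statistical identifiability. Liu et al. [20] analyze similarity scores between networks that store features in superposition. Our hard teachers force a learner to use superposition and prevent it from using the same one twice.

**Replicability and topology.** The idea of applying a topological theorem to a learner's output distribution comes from work on global stability and list replicability [8–11]. Those results bound the probability of returning an identical hypothesis. Here the conclusion is a quantitative disagreement modulo linear maps, as a function of width. The topological lemma we use is a standard case of the Fadell–Husseini theorem [13]. Similar characteristic classes impose orthogonality in [14].

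**Conclusion and outlook.** In the worst case, inductive bias cannot repair the failure of KL divergence at the teacher's width, unless the sample size is exponential in the logit range. It can do so at width about $\sqrt{kM}$, well before the softmax bottleneck is removed. Whether width $\sqrt{kM}\operatorname{polylog}k$ suffices without a bound on the logits remains open.

## Appendix A: Proof of Theorem 3.1

### A.1 A Family of Teachers

**Sizes.** Let $N$ be the largest even integer with $12N^2M\le k$. Let $b$ be the largest even integer with $Nb\le k$. The hypothesis gives $\sqrt{k/M}\ge80$, so
$$N\ge\tfrac14\sqrt{k/M}\ge20,\qquad b\ge12NM,\qquad Nb>k-2N\ge0.99k.$$

**Directions.** We choose an integer $m\in[M/2,M]$, a set of distinct unit vectors $c_1,\dots,c_N\in\mathbb R^M$ closed under negation, and orthonormal vectors $e_{i1},\dots,e_{im}\perp c_i$ for each $i$.

- If $M<16\log k$, take any such $c_i$. Put $m=M-1$ and let the $e_{ia}$ be an orthonormal basis of $c_i^\perp$.
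- If $M\ge16\log k$, put $q=\lceil16\log N\rceil\le M/2$. Draw $N/2$ independent uniform vectors from $\{\pm q^{-1/2}\}^q\subset\mathbb R^M$ and add their negatives. By Hoeffding's inequality, two drawn vectors have absolute inner product above $1/2$ with probability at most $2e^{-q/8}\le2/N^2$. Some outcome therefore has $\langle c_i,c_{i'}\rangle\le1/2$ for all $i\ne i'$. Let $e_{ia}=e_a$, $a\in[m]$, be an orthonormal basis of the orthogonal complement of all the $c_i$.

In both cases the $c_i$ and $e_{ia}$ together span $\mathbb R^M$. With $R=Nm$,
$$R\ge\sqrt{kM}/8\ge10W,\qquad b\ge12R,\qquad bR/k\ge0.495M.\tag{1}$$

**Features.** There is a continuous odd map $v:S^{3R-1}\to[-1,1]^b$ whose values have coordinates in opposite pairs and mean square exactly $1/2$.

To construct it, take $u_1,\dots,u_{b/2}\in\mathbb R^{3R}$ with any $3R$ of them linearly independent. For a unit vector $\omega$, fewer than $3R\le b/4$ of the numbers $\langle u_t,\omega\rangle$ vanish. By compactness, there is $\gamma>0$ such that at least $b/4$ of them always have modulus at least $\gamma$. Clip the $b$ numbers $\pm\langle u_t,\omega\rangle/\gamma$ to $[-1,1]$. Their mean square is at least $1/2$. Scale them down to make it equal to $1/2$.

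**Teachers.** Index the features by $j=(i,a)\in[N]\times[m]$. For $\theta\in(S^{3R-1})^R$, put $v_j=v(\theta_j)$. The inputs are the $Rb\le kM$ pairs $(j,s)$ with $s\in[b]$. The labels are the pairs $(i,t)\in[N]\times[b]$ and $k-Nb$ spare labels. We call $i$ the *group* of the input or label. Define
$$f(j,s)=\sqrt\rho\,c_i+v_j(s)e_{ia},\qquad g(i,t)=\sqrt\rho\,c_i+\sum_{a=1}^m v_{(i,a)}(t)e_{ia},$$
and set $g=0$ on spare labels. The unembeddings are centered. Call the resulting distribution $p_\theta$.

Within the input's group, the logits are $\rho+v_j(s)v_j(t)$. Conditioning on this group gives
$$\bar p_\theta\big((i,t)\mid(j,s)\big)\propto e^{v_j(s)v_j(t)}.$$
This distribution is continuous in $\theta$ and **unchanged when any $\theta_j$ is negated**.

We choose $\rho$ so that, for every input and every $\theta$, the mass outside the input's group is at most $\delta=1/(2nk)$.

- In the first case, any sufficiently large $\rho$ works, because the logits of another group $i'$ are $\rho\langle c_i,c_{i'}\rangle+O(\sqrt\rho)$, uniformly in $\theta$.
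- In the second case, outside logits are at most $\rho/2+1$, and the within-group normalizer is at least $be^\rho$. The outside mass is at most $(k/b)e^{1-\rho/2}\le ke^{-\rho/2}$. Thus $\rho=2\log(2nk^2)$ works, and all logits have modulus at most $\rho+1$.

Let $\mathbb P$ and $\bar{\mathbb P}$ be the laws of two independent runs under $p_\theta$ and $\bar p_\theta$. Since $p_\theta\ge(1-\delta)\bar p_\theta$ pointwise,
$$\mathbb P\ge(1-\delta)^{2n}\,\bar{\mathbb P}\ge(1-1/k)\,\bar{\mathbb P}.\tag{2}$$

### A.2 Choosing the Teacher

**Lemma A.1** (cf. [13]). *Let $\Phi_1,\Phi_2,\Phi_3$ be continuous maps from $(S^{3R-1})^R$ to symmetric $R\times R$ matrices. Suppose each off-diagonal entry $(j,l)$ is odd in $\theta_j$, odd in $\theta_l$, and even in the other variables. Then all three matrices are diagonal at some $\theta$.*

*Proof.* Let $\ell_j$ be the tautological line bundle of the $j$-th factor of $(\mathbb{RP}^{3R-1})^R$. The entries above the diagonal form a section of $\bigoplus_{j<l}(\ell_j\otimes\ell_l)^{\oplus3}$. The top Stiefel–Whitney class of this bundle is
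$$\prod_{j<l}(t_j+t_l)^3\in\mathbb F_2[t_1,\dots,t_R]/(t_1^{3R},\dots,t_R^{3R}).$$
The product is a nonzero polynomial of degree less than $3R$ in each variable, so the class is nonzero. Hence every section has a zero [15, §4]. ∎

For a vector-valued function $\xi$ on $\mathcal X$, let $U_\theta\xi$ be the matrix whose $j$-th row is $\mathbb E_s[v_j(s)\xi(j,s)]$, with $s$ uniform. The map $U_\theta$ annihilates constants. By Cauchy–Schwarz, for $\xi:\mathcal X\to\mathbb R^k$,
$$\|\xi\|^2\ge\frac{2}{Rk}\|U_\theta\xi\|_F^2.\tag{3}$$

Set $\beta^2=2bR/(441W)$. By (1),
$$\frac{\beta^2}{k}\ge\frac{0.99M}{441W}.\tag{4}$$
For a model $h=(f,g)$ of width $W$, define:

- $F=U_\theta f$ and $Z=U_\theta L_h$, where $Z$ has rows $z_j$;
- $\hat Z$, the matrix with rows $\hat z_j=z_j/\max\{|z_j|,\beta\}$;
- $Q$, the orthogonal projector onto the column space of $F$;
- $Q_\lambda=FF^\top(FF^\top+\lambda I)^{-1}$ for $\lambda>0$.

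All these matrices have rank at most $W$. As $\lambda\downarrow0$, $Q_\lambda$ increases to $Q$.

**Lemma A.2.** *There is a $\theta$ at which the $v_j$ are mutually orthogonal, $\bar{\mathbb E}[\hat Z\hat Z^\top]$ is diagonal, and $\bar{\mathbb E}Q\preceq\Lambda$ for a diagonal matrix $0\preceq\Lambda\preceq I$ with trace at most $W$.*

*Proof.* Consider
$$\Phi_1=(\langle v_j,v_l\rangle)_{jl},\qquad\Phi_2=\bar{\mathbb E}[\hat Z\hat Z^\top],\qquad\Phi_3^\lambda=\bar{\mathbb E}Q_\lambda.$$
There are finitely many samples, each with probability continuous in $\theta$. For each fixed model, the integrands are continuous in $\theta$, and they are uniformly bounded. The three maps are therefore continuous. Negating $\theta_j$ negates $v_j$ and the $j$-th rows of $F$ and $\hat Z$, and leaves the law of the learned model unchanged. So Lemma A.1 applies for every $\lambda>0$.

Take $\lambda_\nu\downarrow0$ and corresponding points $\theta^\nu$. Along a subsequence, $\theta^\nu\to\theta$ and $\Phi_3^{\lambda_\nu}(\theta^\nu)\to\Lambda$. The matrices $\Phi_1(\theta)$, $\Phi_2(\theta)$ and $\Lambda$ are diagonal, with $0\preceq\Lambda\preceq I$ and $\operatorname{tr}\Lambda\le W$.

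For fixed $\mu>0$ and large $\nu$, we have $\Phi_3^\mu(\theta^\nu)\preceq\Phi_3^{\lambda_\nu}(\theta^\nu)$. Hence $\Phi_3^\mu(\theta)\preceq\Lambda$. Now let $\mu\downarrow0$. ∎

Fix this $\theta$, and let $h^*$ be the corresponding teacher. Within group $i$, both its embeddings and its unembeddings have mean $\sqrt\rho\,c_i$. Since the $v_j$ are nonzero and orthogonal, in both cases the deviations from this mean have the same span as $e_{i1},\dots,e_{im}$. The vector $-c_i$ is also a group direction. It follows that $h^*$ is diverse.

### A.3 Accurate Models Represent Most Features

For a model $h$, let $\bar p_h$ be $p_h$ conditioned on the input's group. Put
$$\kappa_j=\mathbb E_s\,\mathrm{KL}\big(\bar p_\theta(\cdot\mid j,s)\,\|\,\bar p_h(\cdot\mid j,s)\big),\qquad\kappa=\frac1R\sum_j\kappa_j.$$
The chain rule for KL divergence gives
$$(1-\delta)\kappa\le d_{\rm KL}(p_\theta,p_h).\tag{5}$$

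**Lemma A.3.** *Let $h$ have width $W$, and let $Z_J$ be the rows of $Z$ indexed by a set $J$ with $|J|\ge0.8R$. Then*
$$\|Z_J\|_F\ge21\,(0.1-5\kappa)\,\beta\sqrt R.$$

*Proof.* Fix $j=(i,a)$ and $s$, and write $\phi(t)=v_j(s)v_j(t)$. Then $\bar p_\theta(t)=e^{\phi(t)}/(b\zeta)$, where $\zeta=\mathbb E_t\cosh\phi\le\cosh1$ and $t$ is uniform.

Let $\Delta=\log(\bar p_\theta/\bar p_h)$ on group $i$. Up to a constant in $t$, it equals $\phi-L_h$. The conditional KL divergence is $\mathbb E_{\bar p_\theta}[\Delta+e^{-\Delta}-1]$. For every $\alpha<1$,
$$\alpha\Delta\le\Delta+e^{-\Delta}-1+\alpha^2,$$
because the minimum over $\Delta$ of $(1-\alpha)\Delta+e^{-\Delta}$ is $(1-\alpha)(1-\log(1-\alpha))\ge1-\alpha^2$.

Take $\alpha(t)=\zeta\phi(t)e^{-\phi(t)}/5<1$. Since the values of $\phi$ come in opposite pairs,
$$\mathbb E_{\bar p_\theta}[\alpha\Delta]=\tfrac15\mathbb E_t[\phi^2-\phi L_h],\qquad
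\mathbb E_{\bar p_\theta}[\alpha^2]=\tfrac{\zeta}{25}\mathbb E_t[\phi^2\cosh\phi]\le\tfrac{2.4}{25}\mathbb E_t\phi^2.$$

Let $w_j\in\mathbb R^k$ equal $v_j/b$ on group $i$ and zero elsewhere. Average over $s$, using $\mathbb E_{s,t}\phi^2=1/4$, to obtain
$$\langle z_j,w_j\rangle=\mathbb E_{s,t}[\phi L_h]\ge\tfrac14-0.12-5\kappa_j\ge\tfrac18-5\kappa_j.$$

The $w_j$ are orthogonal, with squared length $1/(2b)$. Duality of the nuclear and operator norms, together with $\operatorname{rank}Z_J\le W$, gives
$$R(0.1-5\kappa)\le\sum_{j\in J}\langle z_j,w_j\rangle\le\frac{\|Z_J\|_*}{\sqrt{2b}}\le\sqrt{\frac W{2b}}\,\|Z_J\|_F.$$
Finally, $R\sqrt{2b/W}=21\beta\sqrt R$. ∎

Below we use that $21(0.1-5\kappa)\ge1$ when $\kappa\le0.0102$. Primes refer to the second run.

### A.4 Proof of Part (i)

By (2), (5) and $k\ge12800$, the accuracy hypothesis gives $\bar{\mathbb E}\kappa\le0.0102$.

The deterministic set $J=\{j:\Lambda_{jj}\le1/2\}$ has at least $R-2W\ge0.8R$ elements. Take expectations in Lemma A.3 and apply Jensen's inequality to get $\bar{\mathbb E}\|Z_J\|_F^2\ge\beta^2R$.

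For any $A$ and $u$, the columns of $U_\theta(Af'+u)=F'A^\top$ lie in the range of $Q'$. By (3),
$$d_{\rm lin}^2(h,h')\ge\frac2{Rk}\operatorname{tr}\big(Z^\top(I-Q')Z\big).$$
The runs are independent and $\bar{\mathbb E}Q'\preceq\Lambda\preceq I$. Therefore
$$\bar{\mathbb E}\,d_{\rm lin}^2\ge\frac2{Rk}\sum_j(1-\Lambda_{jj})\,\bar{\mathbb E}|z_j|^2\ge\frac{\bar{\mathbb E}\|Z_J\|_F^2}{Rk}\ge\frac{\beta^2}k.$$
By (2) and (4), $\mathbb E\,d_{\rm lin}^2\ge M/(500W)$. ∎

### A.5 Proof of Part (ii)

Suppose $h$ has KL error at most $1/100$. Then $\kappa\le0.0102$ by (5). By Lemma A.3, fewer than $0.8R$ rows of $Z$ have length below $\beta$. Hence $\|\hat Z\|_F^2\ge R/5$.

The matrix $\bar{\mathbb E}[\hat Z\hat Z^\top]$ is diagonal with entries in $[0,1]$. By independence,
$$\bar{\mathbb E}\|\hat Z^\top\hat Z'\|_F^2=\big\|\bar{\mathbb E}[\hat Z\hat Z^\top]\big\|_F^2\le R.$$
Markov's inequality gives $\|\hat Z^\top\hat Z'\|_F^2\le R^2/(100W)$ outside an event of $\bar{\mathbb P}$-probability at most $100W/R$. By (1) and (2), that event has $\mathbb P$-probability at most
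$$100W/R+1/k\le801\,W/\sqrt{kM}.$$
Outside it, $\|\hat Z^\top\hat Z'\|_*\le R/10$, because the rank is at most $W$.

The map $z_j\mapsto\beta\hat z_j$ is the projection onto the ball of radius $\beta$. It is a contraction and commutes with orthogonal maps. If both runs are accurate, then for every $O\in O(k)$,
$$\sum_j|z_j-Oz_j'|^2\ge\beta^2\big(\|\hat Z\|_F^2+\|\hat Z'\|_F^2-2\|\hat Z^\top\hat Z'\|_*\big)\ge\frac{\beta^2R}5.$$
By (3) and (4), $d_{\rm orth}^2\ge2\beta^2/(5k)\ge M/(1200W)$. ∎

## Appendix B: Proof of Theorem 4.1

### B.1 Averaging

Run the given learner independently on $T$ disjoint samples, and let $\bar L$ be the average of the logits. Its rank is at most $TM$. KL error is convex in the logits, so the expected KL error of $\bar L$ is at most $\epsilon_0$. For an independent copy $\bar L'$,
$$\mathbb E\|\bar L-\bar L'\|^2=\frac2T\,\mathbb E\|L_h-\mathbb EL_h\|^2\le\frac{2B^2}T.\tag{6}$$
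This proves part (i).

### B.2 A Stable Approximation in the Sup Norm

We use the theorem of Kashin and Garnaev–Gluskin [16, 17] in the following form. There is an absolute $C_0\ge1$ such that, for $1\le r<k$, some $r$-dimensional subspace $V\subset\mathbb R^k$ satisfies
$$\min_{z\in V}|e-z|_\infty\le\sigma|e|\quad\text{for all }e\in\mathbb R^k,\qquad\text{where }\sigma^2=\frac{C_0\log k}{r}.$$

**Lemma B.1.** *There is a map $\xi:\mathbb R^k\to\mathbb R^k$ such that $e-\xi(e)\in V$ and*
$$|\xi(e)|_\infty^2\le2\sigma^2|e|^2,\qquad\frac1k|\xi(e)-\xi(e')|^2\le8\sigma^2\max\{|e|,|e'|\}\,|e-e'|.$$

*Proof.* Use the strictly convex norm given by $|z|_\diamond^2=|z|_\infty^2+|z|^2/k$. Let $\xi(e)$ be the point of $e+V$ with least norm, and put $\nu(e)=|\xi(e)|_\diamond$. Then $\nu$ is a seminorm and $\nu(e)\le\sqrt2\,\sigma|e|$. This proves the first bound.

Let $\mu=\max\{\nu(e),\nu(e')\}$. The midpoint of $\xi(e)$ and $\xi(e')$ lies in $(e+e')/2+V$. Convexity of $|\cdot|_\infty^2$ and the parallelogram law give
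$$\nu\Big(\frac{e+e'}2\Big)^2\le\mu^2-\frac1{4k}|\xi(e)-\xi(e')|^2.$$
The triangle inequality gives $\nu\big(\frac{e+e'}2\big)\ge\mu-\frac12\nu(e-e')\ge0$. Combining the two,
$$\frac1{4k}|\xi(e)-\xi(e')|^2\le\mu\,\nu(e-e')\le2\sigma^2\max\{|e|,|e'|\}\,|e-e'|.\qquad∎$$

### B.3 Compression

Put $r=\big\lceil B\sqrt{2C_0kM\log k/\epsilon}\,\big\rceil$. For a suitable absolute $C$ we have $2r\le W$. If $r\ge k$, return $\bar L$, and (6) finishes the proof. Otherwise take $V$ and $\xi$ as above. The choice of $r$ gives
$$2\sigma^2kMB^2/r\le\epsilon.\tag{7}$$

Identify a logit table $L$ with the matrix whose rows are $\sqrt{\Pr(x)/k}\,L(x)$. Its Frobenius norm is $\|L\|$. Each ensemble member has nuclear norm at most $B\sqrt M$, and so does $\bar L$.

Let $S$ be obtained from $\bar L$ by capping its singular values at $\tau=B\sqrt M/r$. Capping is the Frobenius projection onto an operator-norm ball, so it is a contraction. Hence
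$$\operatorname{rank}(\bar L-S)\le r,\qquad\|S\|^2\le\tau B\sqrt M=\frac{MB^2}r,\qquad\|S-S'\|\le\|\bar L-\bar L'\|.\tag{8}$$

Put $\Xi(x)=\xi(S(x))$, and return
$$\tilde L=\bar L-\Xi=(\bar L-S)+(S-\Xi),$$
centered over labels. The second summand takes values in $V$, so the rank is at most $2r\le W$. Centering preserves the distribution and increases neither rank nor distances.

**Accuracy.** Let $q'$ be obtained from a distribution $q$ by adding $z$ to its logits, and let $D=\mathrm{KL}(p\|q)$. Hoeffding's lemma and Pinsker's inequality give
$$\mathrm{KL}(p\|q')=D-\mathbb E_pz+\log\mathbb E_qe^z\le D+\sqrt{2D}\,|z|_\infty+\tfrac12|z|_\infty^2\le2D+|z|_\infty^2.$$
By Lemma B.1, (7) and (8), we have $\mathbb E_x|\Xi(x)|_\infty^2\le2\sigma^2k\|S\|^2\le\epsilon$. The expected KL error is therefore at most $2\epsilon_0+\epsilon$.

**Reproducibility.** Lemma B.1, Cauchy–Schwarz and (8) give
$$\|\Xi-\Xi'\|^2\le8\sigma^2k\sqrt{\|S\|^2+\|S'\|^2}\,\|S-S'\|\le8\sigma^2kB\sqrt{2M/r}\,\|\bar L-\bar L'\|.$$
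By (6) and (7),
$$\mathbb E\|\Xi-\Xi'\|^2\le16\sigma^2kB^2\sqrt{\frac M{rT}}\le8\epsilon\sqrt{\frac r{MT}}.$$
Part (ii) follows from $\|\tilde L-\tilde L'\|^2\le2\|\bar L-\bar L'\|^2+2\|\Xi-\Xi'\|^2$ and $r\le W$. ∎

## Appendix C: Proof of Corollary 4.2

**Lower bound.** If $n\le e^{(B-1)/2}/(2k^2)$, the teacher of Theorem 3.1 lies in $\Theta_{M,B}$. Any learner that meets the accuracy requirement then has $\mathbb E\,d^2\ge M/(500W)>\eta$ on that teacher.

**Upper bounds.** Use maximum likelihood over the compact set of logit tables of $\Theta_{M,B}$. All log losses lie in $[0,H]$, where $H=2B+\log k$. The KL error is at most $H$ times the $\ell_1$ distance between the empirical and true joint distributions. With $n_0$ samples,
$$\epsilon_0\le H\sqrt{|\mathcal X|k/n_0}\le Hk\sqrt{M/n_0}.\tag{9}$$

For part (ii), choose a polynomial $n_0$ with $\epsilon_0\le1/300$. Apply Theorem 4.1(i) with $T=\lceil2B^2/\eta\rceil$, or Theorem 4.1(ii) with $\epsilon=1/300$, its smallest allowed width and a sufficiently large polynomial $T$. Pad with zero coordinates to reach width $W$.

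For the upper bound in part (i), we use [2, Theorem 3.3]. In our normalization it states that if all probabilities of two models are at least $\tau\in(0,1/3)$, then
$$k\,d_{\rm logit}^2\le\frac{4\log^2\tau}{\tau}\,d_{\rm KL}.$$
Take $\tau=e^{-H}$ and compare each run with the teacher. Two maximum-likelihood runs then satisfy $\mathbb E\,d_{\rm logit}^2\le16H^2e^{2B}\epsilon_0$. By (9), a sample size of $e^{4B}\operatorname{poly}(k,B,1/\eta)$ suffices. ∎
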